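# When Is Optimal Transport a Limit of Quantum Schrödinger Bridges?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantum Schrödinger Bridge Problem (QSBP) asks for a free Schrödinger evolution with prescribed densities at two times. Bordyuh, Clevert and Bertolini solved it between Gaussians. Their solution exists for every small diffusion coefficient $\beta$ and tends to Optimal Transport (OT) as $\beta\to0$. We determine which other marginals behave in this way. For sub-Gaussian densities on $\mathbb R^n$, OT is a limit of exact quantum bridges if and only if the marginals belong to an explicit family of Hermite–Gaussian pairs. For these pairs we give a bridge in closed form and the exact range of admissible $\beta$. On the line no assumption about the limit is needed: two densities with tails $e^{-|x|^{1+\varepsilon}}$ or lighter are bridged for arbitrarily small $\beta$ exactly when both are affine images of the same squared Hermite function. The proof shows that the marginals immobilize the complex zeros of the wave function, which forces it to be a stationary state.

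## 1 Introduction

Under mild assumptions, the classical *Schrödinger Bridge Problem* has a solution at every noise level, and the solution converges to OT as the noise vanishes [1]. Its quantum counterpart replaces relative entropy by the Guerra–Morato action [2, 3], whose stationary points satisfy
$$i\partial_t\psi=-\beta\Delta\psi,\qquad |\psi_0|^2=\pi_0,\qquad |\psi_1|^2=\pi_1. \tag{1}$$
Bordyuh, Clevert and Bertolini [4] proposed this problem for generative modeling and solved it for Gaussian marginals. Their solution exists on a whole interval $0<\beta\le\beta_{\max}$, and they identify Benamou–Brenier transport as the limit $\beta=0$ of the QSBP. Formally this holds for all marginals, since the Bohm potential carries a factor $\beta^2$. We ask for which marginals there actually are bridges realizing the limit.

Problem (1) is the existence half of Pauli's problem, and in optics it is phase-only beam shaping. Uncertainty principles exclude solutions for large $\beta$ or for compactly supported marginals [5]. For small $\beta$, the OT phase gives good approximate solutions [5, 6]. General targets can also be reached if an external potential is allowed [7]. Hermite–Gaussian beams are classical [8], and Abramochkin and Volostnikov [9] described beams whose intensity keeps its shape at every distance. In our question no resemblance between $\pi_0$ and $\pi_1$ is assumed, and an arbitrary new phase may be chosen for each $\beta$. To our knowledge this question has not been studied.

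We use two known ideas. Entire functions with the same modulus on the real line differ by a phase and by reflections of their zeros [10]. Hadamard factorization shows that a sufficiently regular wave function without complex zeros is Gaussian, as in Hudson's theorem [11] and its version by Cerf et al. [12], who also describe the motion of finitely many zeros. Here we must handle infinitely many zeros in several variables, uniformly as $\beta\to0$.

Our contributions are as follows.

- In Section 2, we show that every sub-Gaussian bridge is within $O(\beta)$ of an affine flow. Bridges for arbitrarily small $\beta$ can only start from a stationary state of a quadratic Hamiltonian.
- In Section 3, we classify the light-tailed marginals for which OT is a limit of bridges, and solve (1) for them.
- In Section 4, we discuss Gaussian mixtures and test the hypotheses on examples.

## 2 From Quantum Bridges to Stationary States

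This section fixes notation and states two necessary conditions. Their proofs are in Appendix A.

We write $A_\#\pi$ for the image of $\pi$ under $A$, and $W_2$ for the Wasserstein distance. An affine map $A(x)=Tx+b$ is *symmetric* if $T$ is, and we then set
$$A_t=(1-t)\,\mathrm{id}+tA,\qquad S_A(x)=\tfrac12x\cdot(T-I)x+b\cdot x .$$
If $T$ is invertible, we put $L_T=\nabla\cdot T^{-1}\nabla$.

**Definition 1.** For $\beta>0$, a *$\beta$-bridge* from $\pi_0$ to $\pi_1$ is a solution $\psi_t=e^{it\beta\Delta}\psi_0$ of (1) with $\psi_0\in L^2(\mathbb R^n)$. Its density is $p_t=|\psi_t|^2$. A probability density $\pi$ is *$\alpha$-light* if $\int e^{|x|^\alpha}\pi\,dx<\infty$.

Sub-Gaussian densities are $\alpha$-light for every $\alpha<2$. We do not require a bridge to minimize the action, so our non-existence results cover all stationary points in the sense of [4, Section 2.2].

### 2.1 Light-tailed bridges are almost affine

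**Proposition 2.** *Let $\pi_0$ be $\alpha$-light with $\alpha>5/3$. There is a constant $C$, depending only on $\pi_0$, with the following property. For every $\beta>0$ and every $\beta$-bridge from $\pi_0$ to any $\alpha$-light density, some symmetric affine map $A$ satisfies*
$$W_2\bigl(p_t,(A_t)_\#\pi_0\bigr)\le C\beta t,\qquad 0\le t\le1 .$$

In particular there is no bridge when $\beta<C^{-1}\inf_AW_2(\pi_1,A_\#\pi_0)$. The uncertainty principle bounds $\beta$ from above, whereas this bounds it from below.

### 2.2 Stationary states and the Bohm potential

**Proposition 3.** *Let $\pi_0,\pi_1$ be $\alpha$-light with $\alpha>5/3$, and suppose they are joined by $\beta_k$-bridges with $\beta_k\to0$. Then $\pi_1=A_\#\pi_0$ for an invertible symmetric map $A(x)=Tx+b$. Moreover $\pi_0=|g|^2$ for a Schwartz function $g$ satisfying*
$$L_Tg-i\bigl(X\cdot\nabla+\tfrac12\operatorname{div}X\bigr)g=Vg, \tag{2}$$
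*where $X$ is a real affine vector field and $V$ is a real polynomial of degree at most two.*

Thus $g$ is a stationary state of a quadratic Hamiltonian. If $g$ is real and $T$ is scalar, (2) implies that the Bohm potential $-2\beta^2\Delta\sqrt{\pi_0}/\sqrt{\pi_0}$ is quadratic away from the nodes. This is the property of Gaussians on which the solution in [4] is built.

## 3 Closed-form Solution for Hermite–Gaussian Measures and Its Converse

Given Gaussians $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$, choose an orthogonal matrix $U$ and coordinates $u$ with
$$\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^\top,\qquad u=U^\top\Sigma_0^{-1/2}(x-\mu_0).$$
For $0\le\beta\le\sqrt{\lambda_{\min}}$, define
$$A^\beta(x)=\mu_1+\Sigma_0^{-1/2}\bigl(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}-\beta^2I\bigr)^{1/2}\Sigma_0^{-1/2}(x-\mu_0).$$
The map $A^0$ is the OT map between the two Gaussians. Let $He_\nu(u)=\prod_jHe_{\nu_j}(u_j)$ be the probabilists' Hermite polynomials.

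**Definition 4.** A complex polynomial $H=\sum_\nu c_\nu He_\nu$ is *balanced* if, for each eigenvalue $\lambda$, the partial degree $\sum_{j:\lambda_j=\lambda}\nu_j$ is the same for all $\nu$ with $c_\nu\ne0$. Two probability densities form a *Hermite–Gaussian pair* if, for some pair of Gaussians and some balanced $H$,
$$\pi_0(x)=|H(u)|^2\,\mathcal N(x;\mu_0,\Sigma_0),\qquad \pi_1=(A^0)_\#\pi_0 .$$

Let $p_t^{\rm OT}$ denote the displacement interpolation between $\pi_0$ and $\pi_1$. We can now state the main theorem.

**Theorem 5.** *Let $\pi_0,\pi_1$ be $\alpha$-light densities on $\mathbb R^n$ with $\alpha>5/3$. The following are equivalent.*

*(a) There are $\beta_k\to0$ and $\beta_k$-bridges from $\pi_0$ to $\pi_1$ whose densities at time $1/2$ converge weakly to $p^{\rm OT}_{1/2}$.*

*(b) The densities $\pi_0,\pi_1$ form a Hermite–Gaussian pair.*

*For such a pair, a $\beta$-bridge exists if and only if $\beta\le\sqrt{\lambda_{\min}}$. One is given by*
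$$\psi_0(x)=H(u)\sqrt{\mathcal N(x;\mu_0,\Sigma_0)}\;e^{iS_{A^\beta}(x)/2\beta}, \tag{3}$$
*and it satisfies $\sup_{0\le t\le1}W_2(p_t,p_t^{\rm OT})=O(\beta)$.*

The proof is in Appendix B. For $H=1$ we recover the Gaussian bridge of [4]. The last term of its covariance is $t^2\beta^2\Sigma_0^{-1}$, which is printed there with $t$ in place of $t^2$.

On the line we can allow much heavier tails and drop the assumption on the limit. The following is proved in Appendix C.

**Theorem 6.** *Let $\pi_0,\pi_1$ be $\alpha$-light densities on $\mathbb R$ with $\alpha>1$. They are joined by $\beta$-bridges for arbitrarily small $\beta$ if and only if*
$$\pi_i(x)=\frac1{\ell!}\,He_\ell\Bigl(\frac{x-\mu_i}{\sigma_i}\Bigr)^2\mathcal N(x;\mu_i,\sigma_i^2),\qquad i=0,1,$$
*for some $\mu_i\in\mathbb R$, $\sigma_i>0$ and a common integer $\ell\ge0$. In that case the admissible values are exactly $0<\beta\le\sigma_0\sigma_1$.*

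Table 1 summarizes the results for sub-Gaussian marginals.

| Marginals | Bridges for arbitrarily small $\beta$ | OT is a limit of bridges |
|---|---|---|
| Not symmetric affine images of each other | no | no |
| Source is not the density of a state (2) | no | no |
| Hermite–Gaussian pair | yes | yes |
| Any other pair | no if $n=1$; possible if $n\ge2$ | no |

*Table 1: The QSBP at small diffusion.*

## 4 Examples

### 4.1 Gaussian mixtures

A finite mixture with at least two distinct components is not a polynomial times a Gaussian. So if one marginal is such a mixture and the other is sub-Gaussian, OT is never a limit of exact bridges. On the line there is no bridge at all for small $\beta$, even when $\pi_0=\pi_1$.

The algorithm of [4, Section 4] omits a mixing term from the Bohm potential. By Proposition 2, unless the two mixtures are affine images of each other, no choice of phase turns this approximation into an exact solution at small $\beta$.

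### 4.2 Balanced and unbalanced modes

If $\Sigma_0$ and $\Sigma_1$ are scalar, every combination of Hermite polynomials of one total degree is balanced. For example, $H\propto(u_1+iu_2)^\ell$ gives bridges between rings.

Balance is stronger than stationarity. Take $\Sigma_0=I$, $\Sigma_1=\operatorname{diag}(4,1)$ and $H\propto He_2(u_1)+He_1(u_2)$. The resulting pair satisfies the conclusion of Proposition 3. It is not a Hermite–Gaussian pair, because a balanced polynomial would here be a single product $He_\nu$ and would give a density even in $u_2$.

### 4.3 Bridges with a non-optimal limit

Let $n=2$, $T=\operatorname{diag}(1,-1)$ and $g=\sum_\ell c_\ell He_\ell(x_1)He_\ell(x_2)e^{-|x|^2/4}$. Apply (11) below in $x_1$ and its complex conjugate in $x_2$. The phases depending on $\ell$ cancel, so by (4) the density $|g|^2$ is bridged to its reflection for every $\beta\le1$.

Mehler's formula with parameters $\pm1/2$ allows the choice
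$$g\propto e^{-5|x|^2/12}\cosh(2x_1x_2/3).$$
Then $g^2$ is a mixture of three Gaussians which is bridged to itself for all $\beta\le1$. These bridges converge to the flow of the reflection. Hence the condition on the limit in Theorem 5(a) cannot be dropped for $n\ge2$.

## 5 Discussion and Conclusions

For light-tailed marginals, the agreement between the QSBP and OT at small diffusion extends from Gaussians to Hermite–Gaussian pairs and no further. For all other such marginals, a quantum model that approaches OT must relax an endpoint constraint or enlarge the dynamics, for instance by a potential or by mixed states.

Two questions remain open for $n\ge2$. We have only the necessary condition of Proposition 3 for bridges with a non-optimal limit, and we do not know whether Theorem 5 holds for $1<\alpha\le5/3$.

## Appendix A. Proofs of the Results of Section 2

A *chirp* is a factor $e^{iq}$ with $q$ a real polynomial of degree at most two. We write $\mathcal S$ for the Schwartz space on $\mathbb R^n$ and $f^*(z)=\overline{f(\bar z)}$. Constants $c,C>0$ may change from line to line.

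### A.1 Removing a quadratic phase

Let $A$ be symmetric and invertible, and let $\psi_0=e^{iS_A/2\beta}f$. Completing the square in the kernel $(4\pi i\beta)^{-n/2}e^{i|x-y|^2/4\beta}$ gives the standard lens identity
$$|\det T|^{1/2}\,\psi_1\circ A=(\text{chirp})\cdot e^{i\beta L_T}f. \tag{4}$$
For $f\in\mathcal S$ of unit norm and any symmetric $A$, it implies
$$W_2\bigl(p_t,(A_t)_\#|f|^2\bigr)\le2\beta t\,\|\nabla f\|_2. \tag{5}$$

To see this, note that replacing $(\beta,A)$ by $(t\beta,A_t)$ leaves $\psi_0$ unchanged, so we may take $t=1$. Suppose first that $T$ is invertible, and put $f_s=e^{isL_T}f$. The curve $A_\#|f_s|^2$, $0\le s\le\beta$, ends at $p_1$. It solves the continuity equation with velocity $2\operatorname{Im}(\nabla f_s/f_s)\circ A^{-1}$. The $L^2(A_\#|f_s|^2)$ norm of this velocity is at most $2\|\nabla f_s\|_2=2\|\nabla f\|_2$, and it bounds the $W_2$-speed of the curve [13, Theorem 8.3.1]. Singular $T$ follow by approximation and lower semicontinuity of $W_2$.

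### A.2 Compactness of amplitudes

Suppose that $\alpha$-light densities $\pi_0,\pi_1$ are joined by some bridge, with $\alpha>1$. We may assume $\alpha<2$, so that $\alpha'=\alpha/(\alpha-1)>2$. We have
$$\psi_0(z)=(-4\pi i\beta)^{-n/2}e^{-iz\cdot z/4\beta}\int e^{iz\cdot y/2\beta}e^{-i|y|^2/4\beta}\psi_1(y)\,dy. \tag{6}$$
By the Cauchy–Schwarz and Young inequalities, $\psi_0$ is entire and $|\psi_0(z)|\le Ce^{C|z|^{\alpha'}}$. The same holds for $\psi_1$. Thus $\pi_0$ has an entire extension $P=\psi_0\psi_0^*$, which *does not depend on the bridge or on $\beta$*.

By (6), $|\psi_0|$ is bounded and Lipschitz on $\mathbb R^n$. Hence $|\psi_0(x)|^{n+2}\le C\int_{|y-x|\le1}\pi_0(y)\,dy$. Altogether,
$$|P(z)|\le Ce^{C|z|^{\alpha'}}\ \text{ on }\mathbb C^n,\qquad P(x)\le Ce^{-c|x|^\alpha}\ \text{ on }\mathbb R^n. \tag{7}$$

Fix a non-integer $\rho>\alpha'$ and put $m=\lfloor\rho\rfloor$. When $\alpha>5/3$ we take $\rho<5/2$, so that $m=2$. Fix $x_0\in\mathbb R^n$ with $P(x_0)>0$.

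An *amplitude* is an entire function $f$ of order less than $m+1$ with $ff^*=P$. Consider the Taylor polynomial of degree $m$ of $\log f$ at $x_0$. Its real part on $\mathbb R^n$ is determined by $P$. Denote its imaginary part by $q_f$, with $q_f(x_0)\in[0,2\pi)$. Then $f=e^{iq_f}g$, where $g$ is an amplitude with $q_g=0$. A family of amplitudes is *bounded* if the polynomials $q_f$ have bounded coefficients.

We use the two-constants theorem in the following form. If $F$ is entire on $\mathbb C$, with $|F|\le a$ on $[-1,1]$ and $|F|\le M$ on the unit circle, then
$$|F(is)|\le a^{1-\omega}M^\omega,\qquad \omega=\tfrac4\pi\arctan s,\quad 0<s<1. \tag{8}$$

**Lemma 7.** *A bounded family of amplitudes satisfies $|f(z)|\le Ce^{C|z|^\rho}$ uniformly and is bounded in $\mathcal S$. Every sequence in it therefore has a subsequence converging to an amplitude, both in $\mathcal S$ and locally uniformly on $\mathbb C^n$.*

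*Proof.* For a unit vector $v\in\mathbb C^n$, Hadamard's theorem [14] gives
$$f(x_0+\zeta v)=e^{Q(\zeta)}\prod_jE_m(\zeta/a_j),\qquad E_m(s)=(1-s)e^{s+\dots+s^m/m},$$
with $\deg Q\le m$. Since $\log E_m(s)=O(s^{m+1})$, the polynomial $Q$ is the Taylor polynomial of $\log f$ on this line. So its coefficients are uniformly bounded.

The $a_j$ are among the zeros of $P(x_0+\zeta v)$, with multiplicity. These stay a fixed distance from $0$. By (7) and Jensen's formula, at most $Cr^{\alpha'}$ of them lie in $|\zeta|\le r$. Hence $\sum_j|a_j|^{-\rho}\le C$, uniformly in $f$ and $v$. The inequality $\log|E_m(s)|\le C|s|^\rho$ now gives the growth bound.

Let $x\in\mathbb R^n$ and $R=2+|x|$. For $z=x'+iy$ with $y\neq0$ and $|z-x|\le R^{-\rho}$, apply (8) to $F(\zeta)=f(x'+\zeta y/|y|)$ at $s=|y|$. We may take $a=Ce^{-c|x|^\alpha}$ and $M=e^{CR^\rho}$, while $\omega\le\frac4\pi R^{-\rho}<\frac12$. Thus $|f(z)|\le Ce^{-c|x|^\alpha}$ on this complex ball. Cauchy's estimates bound the derivatives of order $j$ at $x$ by $C_jR^{j\rho}e^{-c|x|^\alpha}$, which proves boundedness in $\mathcal S$. The last assertion follows from the theorems of Montel and Arzelà–Ascoli. ∎

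### A.3 The zeros cannot move

**Lemma 8.** *Let $\beta_k\to0$, and let $e^{iS_{A_k}/2\beta_k}g_k$ be the initial data of $\beta_k$-bridges $\psi^k$ from $\pi_0$ to $\pi_1$. Assume that:*

- *$(g_k)$ is a bounded family of amplitudes;*
- *the symmetric maps $A_k(x)=T_kx+b_k$ converge to an invertible map $A(x)=Tx+b$;*
- *there are affine maps $\tilde A_k=A_k+O(\beta_k)$ with $(\tilde A_k)_\#\pi_0=\pi_1$.*

*Then a subsequence of $(g_k)$ converges to an amplitude $g$ satisfying (2), where $X$ is a real affine vector field and $V$ is a real polynomial of degree at most $2\rho-2$. If $\tilde A_k=A_k$, then $X=0$.*

*Proof.* Write $B_k=A_k^{-1}\circ\tilde A_k=\mathrm{id}+\beta_kX_k$. Passing to a subsequence, we have $X_k\to X$, and $g_k\to g$ as in Lemma 7.

**A second amplitude.** Put
$$h_k=|\det\nabla B_k|^{1/2}\,\bigl(e^{i\beta_kL_{T_k}}g_k\bigr)\circ B_k .$$
By (4), $h_k$ is a chirp times $|\det\nabla\tilde A_k|^{1/2}\,\psi_1^k\circ\tilde A_k$. It is therefore entire of order at most $\alpha'$, with $|h_k|^2=\pi_0$ on $\mathbb R^n$. So $h_k$ is an amplitude for the same $P$.

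Taylor's formula gives $h_k=g_k+\beta_kw_k+r_k$, where
$$w_k=\bigl(iL_{T_k}+X_k\cdot\nabla+\tfrac12\operatorname{div}X_k\bigr)g_k,\qquad r_k=O(\beta_k^2)\ \text{ in }\mathcal S .$$
In particular $h_k\to g$ in $\mathcal S$. Since $g(x_0)\ne0$, the family $(h_k)$ is bounded. Also $w_k$ converges locally uniformly on $\mathbb C^n$ to $w=(iL_T+X\cdot\nabla+\frac12\operatorname{div}X)g$.

**Passage to complex space.** By Lemma 7, the entire functions $r_k$ are locally uniformly bounded. Apply (8) to $\zeta\mapsto r_k(x+6\zeta y)$ at $s=1/6$, where $\omega<1/4$. This gives $r_k(x+iy)=O(\beta_k^{3/2})$ on compact sets. Hence
$$h_k\to g,\qquad \frac{h_k-g_k}{\beta_k}\to w\qquad\text{locally uniformly on }\mathbb C^n. \tag{9}$$

**Divisibility.** Restrict all functions to a complex line on which $P\not\equiv0$, and let $a$ be a zero of $g$ of multiplicity $d$. Choose a closed disc around $a$ containing no other zero of $P$. By Hurwitz's theorem, for large $k$ both $g_k$ and $h_k$ have exactly $d$ zeros in this disc. Since both divide $P$, all these zeros lie at $a$. By (9), $w$ vanishes at $a$ to order at least $d$. So $w/g$ has no poles on the line.

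Through any point of $\mathbb C^n$ there is such a line, and in it a small circle around the point on which $P\ne0$. The Cauchy integrals of $w/g$ over nearby translates of this circle extend $w/g$ holomorphically to a neighborhood of the point. Thus $w=iVg$ with $V$ entire, which is (2). On $\mathbb R^n$, the identity $|h_k|^2=|g_k|^2$ gives $\operatorname{Re}(\bar gw)=0$, so $V$ is real there.

**The degree of $V$.** Write $\langle\cdot\rangle_r$ for the average over the ball of radius $r\ge1$ in $\mathbb C^n$. We need a weak form of the lemma on the logarithmic derivative: a nonzero entire $F$ with $|F|\le Ce^{C|z|^\rho}$ satisfies
$$\bigl\langle|\partial_jF/F|\bigr\rangle_r=O(r^{\rho-1}). \tag{10}$$
Indeed, the subharmonic functions $r^{-\rho}\log|F(rz)|$ are locally uniformly bounded above. Their averages over the unit ball are bounded below, because averages of $\log|F|$ increase with the radius. They are therefore bounded in $L^1_{\rm loc}$, so their Laplacians have locally bounded mass. By the Riesz decomposition their gradients are bounded in $L^1_{\rm loc}$, which is (10).

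Apply (10) to $g$ and to $\partial_jg$, which is nonzero because $0\neq g\in L^2$. Factor $\partial_l\partial_jg/g=(\partial_l\partial_jg/\partial_jg)(\partial_jg/g)$. Equation (2) and the Cauchy–Schwarz inequality then give
$$\bigl\langle|V|^{1/2}\bigr\rangle_r=O\bigl(r^{\rho-1}+r^{\rho/2}\bigr)=O(r^{\rho-1}).$$
Since $|V|^{1/2}$ is subharmonic, $|V(z)|\le C(1+|z|)^{2\rho-2}$. Liouville's theorem completes the proof. ∎

### A.4 Proof of Proposition 2

Here $m=2$. Up to a constant phase, every bridge therefore starts from $\psi_0=e^{iS_A/2\beta}g$, with $A$ symmetric and $g$ an amplitude with $q_g=0$. The family of all such $g$ depends only on $\pi_0$. Lemma 7 bounds $\|\nabla g\|_2$ on this family, and (5) gives the claim. ∎

### A.5 Proof of Proposition 3

Write $\psi_0^k=e^{iS_{A_k}/2\beta_k}g_k$ as in A.4, so that $W_2(\pi_1,(A_k)_\#\pi_0)=O(\beta_k)$. Then $\int|A_k|^2\pi_0$ is bounded, and along a subsequence $A_k\to A$ with $A_\#\pi_0=\pi_1$. Since $\pi_1$ is a density, $A$ is invertible.

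Let $\mathcal M$ be the closed set of affine maps sending $\pi_0$ to $\pi_1$. Let $\tilde A_k\in\mathcal M$ be nearest to $A_k$, at distance $\varepsilon_k\to0$. We claim that $\varepsilon_k=O(\beta_k)$.

Otherwise, along a subsequence, $\beta_k/\varepsilon_k\to0$ and $(A_k-\tilde A_k)/\varepsilon_k\to Y$. For $\chi\in C_c^\infty$ we have $\int(\chi\circ A_k-\chi\circ\tilde A_k)\pi_0=O(\beta_k)$. Dividing by $\varepsilon_k$ and passing to the limit gives
$$\int\nabla\chi\cdot(Y\circ A^{-1})\,\pi_1=0 .$$
So the affine flow $\Phi_s$ of the field $Y\circ A^{-1}$ preserves $\pi_1$. Then $\Phi_{\varepsilon_k}\circ\tilde A_k$ belongs to $\mathcal M$ and equals $A_k+o(\varepsilon_k)$, contradicting the choice of $\tilde A_k$.

Lemma 8 now applies, and $\deg V\le2\rho-2<3$. ∎

## Appendix B. Proof of the Main Theorem

### B.1 The explicit bridges

Let $A=A^0$, with linear part $T$. In the coordinates $u$ we have $L_T=\nabla\cdot D\nabla$, where $D=\operatorname{diag}(\lambda_j^{-1/2})$. For $\beta\le\sqrt{\lambda_{\min}}$, put
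$$\gamma=e^{-|u|^2/4},\qquad \theta_j=\arcsin\frac\beta{\sqrt{\lambda_j}},\qquad \kappa_\beta=\frac14\sum_j\tan\frac{\theta_j}2\;u_j^2 .$$
We absorb normalizing constants into $H$. The propagation law of Hermite–Gaussian beams [8] reads
$$e^{i\beta L_T}\bigl(e^{-i\kappa_\beta}He_\nu\,\gamma\bigr)=e^{-i\sum_j(\nu_j+\frac12)\theta_j}\,e^{i\kappa_\beta}He_\nu\,\gamma. \tag{11}$$
It follows by applying the Gaussian kernel to the generating function $e^{s\cdot u-|s|^2/2}$ of the $He_\nu$.

Up to a constant, $(S_{A^\beta}-S_A)/2\beta=-\kappa_\beta$. So, up to a constant phase, (3) equals $e^{iS_A/2\beta}f$ with $f=e^{-i\kappa_\beta}H\gamma$. If $H$ is balanced, $\nu\cdot\theta$ is the same for all its terms, and (11) gives $|e^{i\beta L_T}f|=|f|$. By (4), formula (3) defines a bridge.

Since $T>0$, the map $A$ is optimal from $\pi_0$ to $\pi_1$, and $p_t^{\rm OT}=(A_t)_\#\pi_0$. The norm $\|\nabla f\|_2$ is bounded in $\beta$, so (5) gives the stated rate. This proves (b)⇒(a).

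### B.2 Polynomial multiples of a Gaussian

The next lemma shows that the range of $\beta$ is exact. It is also needed for the converse.

**Lemma 9.** *Let $\pi_0=|H|^2\gamma^2$ for an arbitrary polynomial $H$, and let $\pi_1=A_\#\pi_0$ with $A=A^0$. Suppose $e^{iS_A/2\beta}f$ starts a $\beta$-bridge between them. Then $\beta\le\sqrt{\lambda_{\min}}$, and*
$$f=H_0\gamma e^{iq_0},\qquad e^{i\beta L_T}f=H_1\gamma e^{iq_1},$$
*where $e^{iq_0},e^{iq_1}$ are chirps and $H_0,H_1$ belong to a finite set of polynomials depending only on $H$. If $\beta\nabla^2q_0$ is sufficiently small, then $q_0=-\kappa_\beta$ up to a constant.*

*Proof.* By (4) and A.2, both functions are amplitudes of order less than three for $P=HH^*\gamma^2$. The smooth part of the zero set of an irreducible polynomial is connected [15]. Hence $f$ vanishes to a definite order along each irreducible factor of $HH^*$. So $f=H_0\gamma e^Q$, where $H_0$ is one of finitely many divisors of $HH^*$ and $Q$ is entire. The growth of $f$ makes $Q$ a polynomial of degree at most two. The identity $H_0H_0^*e^{Q+Q^*}=HH^*$ makes $Q+Q^*$ constant, and we absorb this constant into $H_0$. The same argument applies to $e^{i\beta L_T}f$.

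We have
$$e^{-i\beta L_T}\,u\,e^{i\beta L_T}=u-2i\beta D\nabla. \tag{12}$$
Consequently, for a complex Gaussian $G$, the operator $e^{i\beta L_T}$ maps polynomial multiples of $G$ to polynomial multiples of the Gaussian $e^{i\beta L_T}G$. Comparing Gaussian factors and using unitarity, we get $|e^{i\beta L_T}(\gamma e^{iq_0})|=\gamma$.

Write $\nabla q_0=\frac12Mu+v$ with $M$ symmetric. By (12), the mean and covariance of this evolved Gaussian satisfy
$$2\beta Dv=0,\qquad (I+\beta DM)(I+\beta MD)+\beta^2D^2=I .$$
Thus $v=0$ and $(D^{-1}+\beta M)^2=D^{-2}-\beta^2I$. The left side is positive semidefinite, so $\beta^2\le\lambda_{\min}$. If $\beta M$ is small, then $D^{-1}+\beta M$ is the positive square root, which gives $M=-\operatorname{diag}(\tan(\theta_j/2))$. ∎

### B.3 Proof that (a) implies (b)

**The limit map is positive.** Take $A_k\to A$ and $g_k$ as in A.5. By Proposition 2 and (a), $(A_{1/2})_\#\pi_0=p^{\rm OT}_{1/2}$. Let $\nabla\varphi$ be the Brenier map, that is, the unique optimal map, with $\varphi$ convex [13]. Comparing second moments at time $1/2$ gives
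$$\int x\cdot A(x)\,\pi_0=\int x\cdot\nabla\varphi(x)\,\pi_0 .$$
So $A$ is optimal and equals $\nabla\varphi$ almost everywhere. Since $T$ is invertible, $T>0$.

Let $K_0,K_1$ be the covariance matrices of $\pi_0,\pi_1$. The bound $W_2(\pi_1,(A_k)_\#\pi_0)=O(\beta_k)$ gives $T_kK_0T_k=K_1+O(\beta_k)$, and the means also agree up to $O(\beta_k)$. A positive matrix $T_k$ depends smoothly on $T_kK_0T_k$, so $A_k=A+O(\beta_k)$.

We replace $g_k$ by $e^{i(S_{A_k}-S_A)/2\beta_k}g_k$, which is still a bounded family. Lemma 8 with $A_k=\tilde A_k=A$ gives, along a subsequence,
$$g_k\to g,\qquad L_Tg=Vg,\qquad \deg V\le2 .$$

**The potential is confining.** Choose linear coordinates $y$ in which $L_T=\Delta$ and $V=\sum_j(a_jy_j^2+b_jy_j)+c$. Multiply the equation by $\partial_j\bar g$ and by $y_j\partial_j\bar g+\frac12\bar g$, take real parts and integrate. This gives
$$\int\partial_jV\,|g|^2=0,\qquad \int|\partial_jg|^2=\frac12\int y_j\,\partial_jV\,|g|^2=a_j\int(y_j-\bar y_j)^2|g|^2,$$
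where $\bar y_j$ is the mean of $y_j$ under $\pi_0$. Hence every $a_j$ is positive.

So $g$ is an eigenfunction of a harmonic oscillator, and is a polynomial times the real Gaussian ground state. Let $\mathcal N(\mu_0,\Sigma_0)$ be the density of that ground state, and let $\mathcal N(\mu_1,\Sigma_1)$ be its image under $A$. Since $T>0$, we have $A=A^0$, and $g=H\gamma$ in the notation of B.1.

**The polynomial is balanced.** By Lemma 9, along a subsequence $g_k=H_0\gamma e^{iq_k}$ with $H_0$ fixed. Near a real point where $HH_0\ne0$, the chirps $e^{iq_k}$ converge with all derivatives to $H/H_0$. This rational function is therefore a chirp, hence a constant, and $\nabla^2q_k\to0$. By Lemma 9 again, $g_k$ is a constant multiple of $e^{-i\kappa_{\beta_k}}H\gamma$ for large $k$.

Since also $e^{i\beta_kL_T}g_k\to g$, the same argument shows that, along a further subsequence, this function is $H\gamma$ times a chirp. Write $H=\sum_\nu c_\nu He_\nu$ and compare with (11). The polynomial $\sum_\nu c_\nu e^{-i\nu\cdot\theta(\beta_k)}He_\nu$ is a chirp times $H$, and so is a constant multiple of $H$.

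Suppose $c_\nu c_{\nu'}\ne0$. Then $(\nu-\nu')\cdot\theta(\beta_k)$ lies in $2\pi\mathbb Z$ and tends to zero, so it vanishes for large $k$. The analytic function
$$\beta\longmapsto\sum_j(\nu_j-\nu_j')\arcsin\bigl(\beta/\sqrt{\lambda_j}\bigr)$$
has zeros accumulating at $0$, and therefore vanishes identically. All odd Taylor coefficients of $\arcsin$ are nonzero, so $\sum_j(\nu_j-\nu'_j)\lambda_j^{-l-1/2}=0$ for every integer $l\ge0$. By the Vandermonde determinant, $\sum_{j:\lambda_j=\lambda}(\nu_j-\nu_j')=0$ for each eigenvalue $\lambda$. Thus $H$ is balanced, and Theorem 5 is proved. ∎

## Appendix C. Proof of the Theorem on the Line

Sufficiency and the range of $\beta$ follow from Theorem 5, with $\lambda=\sigma_0^2\sigma_1^2$. For necessity, suppose there are $\beta_k$-bridges with $\beta_k\to0$. We use A.2 and A.3 with general $m$. Write $\psi_0^k=e^{iq_k}g_k$ with $\deg q_k\le m$ and $q_{g_k}=0$, and put $F_k(x)=x+2\beta_kq_k'(x)$.

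**The limit map is affine.** As in (12), for every polynomial $\chi$,
$$\int\chi\,\pi_1=\bigl\langle g_k,\ \chi(F_k-2i\beta_k\partial_x)\,g_k\bigr\rangle_{L^2} .$$
The $g_k$ are bounded in $\mathcal S$. Taking $\chi=x^2$ shows that $\int F_k^2\pi_0$ is bounded, so along a subsequence $F_k$ converges to a polynomial $F$. Expanding in $\beta_k$ then gives
$$\int\chi\,\pi_1=\int\chi(F_k)\,\pi_0+O(\beta_k). \tag{13}$$
The density $\pi_1$ has exponential moments and so is determined by its moments. Hence $F_\#\pi_0=\pi_1$.

The reversed bridges $\overline{\psi^k_{1-t}}$ likewise give a polynomial $G$ with $G_\#\pi_1=\pi_0$. Thus $G\circ F$ preserves $\pi_0$, which is analytic and so positive almost everywhere. A polynomial of degree at least two sends all large points to infinity under iteration, contrary to Poincaré recurrence. A constant map cannot preserve a density. So $F$ has degree one, and we write $F(x)=A(x)=Tx+b$ with $T\ne0$.

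**The phase error is bounded.** We claim that $F_k=A+O(\beta_k)$. Otherwise, along a subsequence, $\varepsilon_k=\|F_k-A\|$ satisfies $\beta_k/\varepsilon_k\to0$ and $(F_k-A)/\varepsilon_k\to Y\ne0$. Then (13) gives $\int\chi'(A)\,Y\pi_0=0$ for every polynomial $\chi$. This is false for $\chi'=Y\circ A^{-1}$.

The amplitudes $e^{-iS_A/2\beta_k}\psi_0^k$ therefore form a bounded family. Lemma 8 with $A_k=\tilde A_k=A$ yields $g\in\mathcal S$ with $|g|^2=\pi_0$ and $g''=Wg$, where $W$ is a real polynomial.

**The potential is quadratic.** Suppose $\deg W\ge3$. If $W\to-\infty$ at one end of the line, then $|g'|^2-W|g|^2$ is positive near that end. Its derivative is $-W'|g|^2$, so it is nondecreasing towards that end. This contradicts $g\in\mathcal S$.

Otherwise $W\ge cx^4$ for large $|x|$. For each $a>0$ we then have $(e^{-ax^2})''\le We^{-ax^2}$ for large $|x|$. The maximum principle, applied to $\operatorname{Re}g$ and $\operatorname{Im}g$, gives $g=O(e^{-ax^2})$. So $\pi_0$ and $\pi_1=A_\#\pi_0$ decay faster than every Gaussian. By (6), some nonzero function and its Fourier transform both decay faster than every Gaussian. Hardy's theorem [16] states that this is impossible.

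Hence $\deg W\le2$. The integral identities of B.3 show that its quadratic coefficient is positive, so $g$ is a translated and dilated Hermite function. This gives the stated form of $\pi_0$. Since $He_\ell^2$ is even, $\pi_1=A_\#\pi_0$ has the stated form for either sign of $T$. ∎
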